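# A Constant-Round MapReduce 2-Approximation for k-Center with Machine Memory Independent of the Number of Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Im and Moseley gave a constant-round MapReduce 2-approximation for metric k-center with $O(kn^{1/2}\log n)$ memory per machine. With $z$ outliers, their factor rises to 4 and their memory is multiplied by $z$. We show that neither loss is necessary.

For every fixed $\delta>0$ and every $z$, we give a randomized constant-round 2-approximation that opens at most $k$ centers and discards at most $z$ points. It works in any metric, is not given the optimal value, and uses $O(s)$ memory per machine for any $s\ge k\cdot\min\{z+1,k^6\}\cdot n^\delta$. In particular, memory $O(k^7n^\delta)$ suffices for any number of outliers. The total memory is $O(n^\delta(n+z^2/s))$. For $k\ge2$ and $z\le n-2k$, this is optimal up to the factor $n^\delta$ among constant-round algorithms whose machines query distances only between points they hold.

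**Keywords:** MapReduce, Clustering, k-center, Outliers.

## 1. INTRODUCTION

Clustering summarizes a data set by a few representatives, and k-center is among the simplest ways to measure the quality of such a summary. The input is a set $U$ of $n$ points with a metric $d$, and an integer $k\ge1$. One must choose at most $k$ *centers* in $U$ so that every point is within the smallest possible *radius* of a center. In k-center with *outliers*, we are also given an integer $0\le z<n$, and only $n-z$ points have to be within that radius. The case $z=0$ is the ordinary problem. We write OPT for the optimal radius.

The sequential complexity of both problems is settled. Factor 2 is achievable without outliers, and any smaller factor is NP-hard [10, 17]. With outliers, a greedy algorithm gives factor 3 [7] and linear programming gives factor 2 [5, 16].

**Clustering in MapReduce:** In the MapReduce model [20], the input is spread over machines with limited memory. In each round, every machine computes for polynomial time and then sends and receives messages whose total size fits in its memory. The *total memory* is the sum over all machines, and it bounds the communication in a round.

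Ene, Im and Moseley [9] gave a constant-round 10-approximation for k-center. Im and Moseley [18] announced factor 2 with $O(kn^{1/2}\log n)$ memory per machine, in three rounds if OPT is known and four otherwise. Later algorithms without outliers include those of Haqi and Zarrabi-Zadeh [15], with factor $2+\epsilon$, and of Aghamolaei and Ghodsi [1], who state factor 2.

Outliers have been costly in both accuracy and memory. Given OPT, the algorithm of [18] has factor 4 and memory $O(kzn^{1/2}\log n)$. Malkomes et al. [22] obtain factor 13 with memory $O(\sqrt{n(k+z)})$. In metrics of bounded doubling dimension, Ceccarello et al. [4] obtain factor $3+\epsilon$, and de Berg et al. [3] reduce the main dependence on $z$ to an additive term. All of these algorithms place $\Omega(z)$ points on one machine, so they need linear memory when a constant fraction of the data is noise.

Guha et al. [13] and Guo and Li [14] remove the dependence on $z$ by discarding more than $z$ points. The latter obtain factor $24(1+\epsilon)$ with $(1+\epsilon)z$ outliers. They also show that discarding only $z$ points requires $\Omega(z)$ bits of communication. That bound does not force the communication through a single machine. Can factor 2 be kept in a constant number of rounds, with no extra centers or outliers, on machines much smaller than $z$?

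**Results:** We show that it can. We assume that a point or a distance occupies $O(1)$ words, and that a machine can evaluate $d$ on any two points it holds. The initial placement of the points is arbitrary. "W.h.p." means with probability $1-n^{-b}$ for any desired constant $b$.

**Theorem 1.** *Fix $\delta\in(0,1)$, and let*
$$k\cdot\min\{z+1,k^6\}\cdot n^\delta\le s\le n.$$
*There is a randomized MapReduce algorithm for metric k-center with $z$ outliers that is not given* OPT *and w.h.p. returns at most $k$ centers such that all but at most $z$ points are within $2\,\mathrm{OPT}$ of a center. It uses $O(\delta^{-5})$ rounds, $O(s)$ memory per machine, and $O(n^\delta(n+z^2/s))$ total memory.*

The guarantee holds even if the optimal solution may place its centers outside $U$.

For $z=0$, the memory per machine is $O(kn^\delta)$, against $O(kn^{1/2}\log n)$ in [18]. The main gain is for large $z$. If $k\le n^{1/13}$, then taking $\delta=1/26$ shows that the machine memory that [18] uses without outliers suffices for factor 2 with any number of them. We know of no earlier constant-round algorithm for general metrics and non-constant $k$ that achieves any constant factor, respects both $k$ and $z$, and has sublinear machine memory when $z=\Theta(n)$.

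Our constant number of rounds is larger than four, and we do not claim the sublinear total communication of [18]. As in that work, the memory is sublinear only when $k$ is small.

The term $z^2/s$ in the total memory is unavoidable when the metric is accessible only through an oracle.

**Theorem 2.** *Let $k\ge2$, $z\le n-2k$ and $s\ge k$. Suppose that points are opaque labels, and that a machine can query $d$ only on two points it holds. Any $R$-round algorithm with memory $s$ per machine that achieves a finite approximation factor with probability at least $2/3$, using at most $k$ centers and $z$ outliers, needs total memory $\Omega(n+z^2/(Rs))$.*

The difficulty in Theorem 1 is that a sample counts covered points only approximately, while a solution that falls one point short is invalid. Our argument has two cases.

- If exchanging one optimal cluster for the neighborhood of some point covers many additional points, this surplus pays for all sampling errors. Every point can be tried in parallel.
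- Otherwise, few inliers and outliers are close to each other. We can then commit to many centers at once without losing a single point. Some of these centers may be outliers, but each such center covers enough points of its own to replace an optimal cluster.

Several ingredients come from earlier work. Choosing centers greedily from a sample and deleting what they cover is the method of [18, 21], and we analyze it by deferred decisions as in [19]. Estimating coverage on a sample appears in [8], and charging an optimal cluster to a set of outliers in [7]. Our common-neighbor test resembles those used to detect near-cliques in graph coloring [2]. Lemma 3 is the rounding of [5, 16] in the round-or-cut form of [6]. Section 3 uses parametric search [23].

## 2. K-CENTER KNOWING THE RADIUS

Let $\tau^*$ be the least value such that some $n-z$ points can be partitioned into at most $k$ sets of diameter at most $\tau^*$. By the triangle inequality, $\tau^*\le2\,\mathrm{OPT}$. In this section we are given a threshold $\tau$, and we find a solution of radius at most $\tau$ whenever $\tau\ge\tau^*$.

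Call two points *adjacent* if their distance is at most $\tau$. In particular, every point is adjacent to itself. A center *covers* the points adjacent to it. We need one sequential subroutine.

**Lemma 3.** *Given a set $Y$ of points and an integer $j\ge0$, one can find in deterministic polynomial time at most $j$ points of $Y$ that cover at least as many points of $Y$ as any $j$ cliques in $Y$ contain.*

*Proof.* For each integer $0\le b\le|Y|$, let $P_b$ consist of the vectors $x\in[0,1]^Y$ with $\sum_{v\in Y}x_v\ge b$ and with $\sum_{v\in J}x_v\le j$ for every independent set $J$. If $j$ cliques contain $b$ points, the indicator vector of their union lies in $P_b$.

Given $x\in[0,1]^Y$ with $\sum_vx_v\ge b$, repeatedly pick an uncovered point $v_i$ of largest $x$-value, and let $n_i$ be the number of points it newly covers. The picks are independent, so if $\sum_ix_{v_i}>j$ we have a violated constraint. Otherwise, since $\sum_in_ix_{v_i}\ge\sum_vx_v\ge b$, the $j$ largest $n_i$ sum to at least $b$.

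Thus every $x$ yields either a violated constraint or at most $j$ points covering $b$ points. If $P_b$ is nonempty, the ellipsoid method [12] reaches the second outcome in polynomial time. We return the best set found over all $b$. ∎

We assume that $n$ is large in terms of $\delta$. Let $a=\lceil n^{\delta/7}\rceil$, and let $c$ be a sufficiently large constant. Ties are broken by point identifiers.

The algorithm adds centers in *phases*. At the start of a phase, $V$ is the set of uncovered points, $h$ is the number of centers still available, and $t=|V|-z$ is the number of points that must still be covered. For $v\in V$, let $N(v)$ be the set of points of $V$ adjacent to $v$, and call $|N(v)|$ its *degree*. Write $N(S)=\bigcup_{v\in S}N(v)$. The parameters of the phase are
$$\lambda=\frac{t}{4ak},\qquad \gamma=\frac{t}{10^6a^2k^2},\qquad K=\frac{24t^2}{\gamma},\qquad L=\lceil\log_{1.02}(4ak)\rceil+1,$$
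$$p=\min\Big\{1,\frac{c\,kt\ln n}{\gamma^2}\Big\},\qquad q=\min\Big\{1,\frac{32ak}{t}\Big\}.$$

**Algorithm:** A *run* starts with no centers and performs at most $\lfloor7/\delta\rfloor+1$ phases. It returns its centers as soon as $t\le0$. It fails if it runs out of centers or phases, exceeds its memory, or cannot complete a step. Each phase executes the first of the following cases that applies.

1. If $|V|\le s$, send $V$ to one machine and add the centers given by Lemma 3 with $j=h$.
2. If $t\ge256akz$, call Prune$(0)$.
3. Otherwise, if $t<z$, first compute all degrees, and if some point has degree at least $t$, add it and return. From here on all degrees are at most $2t$, since $t\ge z$ implies $|V|\le2t$. Call Finish. If it finds no solution, call Prune$(D)$ with $D=1.02^i\lambda$, where $i$ is uniform in $\{1,\dots,L\}$.

*Finish.* Let $Q$ be the $K$ points of $V$ of largest degree, or $Q=V$ if $|V|\le K$. Form $X$ by sampling each point of $Q$ independently with probability $p$. For every $v\in V$ and $0\le j<h$, apply Lemma 3 to $X\setminus N(v)$ with budget $j$, and let $S_{v,j}$ be the result together with $v$. Give this set the estimate
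$$|N(v)\setminus Q|+|N(S_{v,j})\cap X|/p.$$
For each $j$, let $S_j$ be the set $S_{v,j}$ with the largest estimate. Draw independent uniform points $u_1,\dots,u_k$ from $Q$. Count exactly how many points of $V$ each candidate $S_j\cup\{u_1,\dots,u_{h-1-j}\}$ covers. If a candidate covers at least $t$ points, add it and return.

*Prune$(D)$.* Call a point *heavy* if its degree exceeds $D$, and *light* otherwise. For a light point $x$, draw $\lceil c\ln n\rceil$ independent uniform *test points* from $N(x)$. Let $A(x)$ be the set of points of $N(x)$ adjacent to at least 90% of these test points. Two light points $x,y$ *block* each other if $|N(x)\cap N(y)|\ge D/2$.

Order $V$ with the heavy points first, followed by the light points in decreasing order of $|A(x)|$. Form a new sample $X$ by taking each point of $V$ independently with probability $q$. Starting from $S=\emptyset$, scan $X$ in this order, and *pick* a point into $S$ unless it is adjacent to or blocked by an earlier pick. Stop as soon as
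$$|N(S)|\ge t-t/a,$$
and add $S$ to the centers. When $D=0$ every point is heavy, so this is the greedy step of [18].

**Analysis:** A *witness* for a phase is a family of at most $h$ disjoint nonempty cliques in $V$ with exactly $t$ points in total. If $\tau\ge\tau^*$, the first phase has a witness.

Fix a phase and a witness, and call its cliques *clusters*. Their union $I$ is the set of *inliers*, and $Z=V\setminus I$ is the set of $z$ *outliers*. Let $\mu$ be the size of the smallest cluster. Define the *gain*
$$g=\max_{v\in V,\ C\text{ a cluster}}\ |N(v)\cup(I\setminus C)|-t.$$
Taking $C$ to be the cluster of $v$, and then a smallest cluster, gives $g\ge0$ and
$$|N(v)\cap Z|\le g\quad\text{for all }v\in I,\tag{1}$$
$$|N(v)\cap Z|\le g+\mu\quad\text{for all }v\in V.\tag{2}$$

We first show that a large gain lets the algorithm finish at once.

**Lemma 4.** *If $g>\gamma$ and all degrees are at most $2t$, then Finish finds a solution with probability at least $1/2$.*

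*Proof.* Let $v^*$ and $C^*$ attain $g$. Among the clusters other than $C^*$, suppose that $j$ are contained in $Q$ and $e$ are not, so $j+e\le h-1$. Let $m\le t$ be the total size of the latter $e$ clusters. Let $Y$ be the union of $N(v^*)\cap Q$ with the former $j$ clusters. Then $|Y|\le3t$ and
$$|N(v^*)\setminus Q|+|Y|\ge t+g-m.$$

Consider a fixed $B\subseteq Q$ with $|B|\le3t$. If $p=1$, then $|B\cap X|/p=|B|$. Otherwise, by Chernoff bounds, these quantities differ by more than $\gamma/4$ with probability at most $2\exp(-\Omega(p\gamma^2/t))=n^{-\Omega(ck)}$. Apply this to $Y$, and to $N(S)\cap Q$ for each of the at most $(n+1)^k$ sets $S\subseteq V$ with $|S|\le k$ and $|N(S)|<t$. W.h.p. all these errors are at most $\gamma/4$. Condition on such an $X$.

Lemma 3 gives $|N(S_{v^*,j})\cap X|\ge|Y\cap X|$. Hence the estimate of $S_{v^*,j}$, and therefore that of $S_j$, is at least $t+g-m-\gamma/4$. If $|N(S_j)|<t$, the estimate of $S_j$ is at most $|N(S_j)|+\gamma/4$. So $W_0=N(S_j)$ satisfies
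$$|W_0|\ge\min\{t,\ t+g/2-m\}.\tag{3}$$
If $e=0$ then $m=0$, and we are done.

Otherwise $|Q|=K$. Let $\sigma=m/e\ge\mu$. Each of the $e$ clusters contains a point outside $Q$, whose degree is at least the size of that cluster. Therefore every point of $Q$ has degree at least $\sigma$.

For $1\le i\le e$, put $W_i=W_{i-1}\cup N(u_i)$. Define the loss $\ell_i=\min\{\sigma,|N(u_i)\cap W_{i-1}|\}$ if $|W_{i-1}|<t$, and $\ell_i=0$ otherwise. In the first case $|W_i|\ge|W_{i-1}|+\sigma-\ell_i$, and (2) gives
$$\sum_{u\in Z}|N(u)\cap W_{i-1}|=\sum_{w\in W_{i-1}}|N(w)\cap Z|\le t(g+\sigma).$$
Each of the at most $t$ inliers in $Q$ would cause a loss of at most $\sigma$. Thus $\mathbb E[\ell_i]\le t(2\sigma+g)/K$. Using $e\sigma\le t$ and $e\le k\le t/\gamma$,
$$\mathbb E\Big[\sum_i\ell_i\Big]\le\frac{2t^2+ktg}{K}\le\frac\gamma{12}+\frac g{24}\le\frac g8.$$

By Markov's inequality, the total loss is at most $g/2$ with probability at least $3/4$. In that event, $|W_e|<t$ would imply, by (3), that $|W_e|\ge(t+g/2-m)+m-g/2=t$. Hence $|W_e|\ge t$, and candidate $j$ is a solution. ∎

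We now turn to Prune. Call $S\subseteq V$ *safe* if $|S|$ clusters can be deleted from the witness so that the remaining clusters and $N(S)$ together contain at least $t$ points. A safe set has at most $h$ points. After it is added, either we have a solution, or the uncovered parts of the remaining clusters can be trimmed to a witness for the next phase. Pairwise nonadjacent inliers form a safe set, since they lie in distinct clusters and cover those clusters entirely.

**Lemma 5.** *Suppose that either (i) $t\ge256akz$ and $D=0$, or (ii) $g\le\gamma$ and $1.02\nu\le D\le1.05\nu$, where $\nu=\max\{\mu,\lambda\}$. Then with probability at least $2/3$, Prune$(D)$ reaches its stopping condition with a safe set.*

*Proof.* Fix the test points, and hence the order. View the scan as passing through all of $V$, and reveal whether a point belongs to $X$ only if it is neither adjacent to nor blocked by an earlier pick. Such a point is picked if it is in $X$. Otherwise we call it *missed*.

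If $q=1$, no point is missed. If $q<1$, the expected number missed before the $(k+1)$st pick, or before the scan ends if that is sooner, is at most $(k+1)/q\le t/(16a)$. So with probability at least $7/8$,
$$\text{at most }t/(2a)\text{ points are missed while }|S|\le k.\tag{4}$$
Assume (4).

Under (i), $X$ contains an outlier with probability at most $qz\le1/8$. If it contains none, $S$ is safe throughout, and every inlier passed is covered or missed. By (4), the stopping condition is reached. This proves the lemma under (i).

Under (ii), call an outlier *bad* if it is adjacent to more than $\lambda/100$ inliers, and *good* otherwise. By (1), there are at most $100tg/\lambda\le400ak\gamma$ bad outliers. So $X$ contains one with probability at most $400ak\gamma q<0.02$. Also, by Hoeffding's inequality, w.h.p. every light $x$ and every $u\in N(x)$ satisfy
$$|N(u)\cap N(x)|\ge0.95|N(x)|\ \Longrightarrow\ u\in A(x)\ \Longrightarrow\ |N(u)\cap N(x)|\ge0.85|N(x)|.\tag{5}$$
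With probability at least $2/3$, both (4) and (5) hold and no bad outlier is sampled. The rest of the argument is deterministic.

Since $g\le\gamma\le\lambda/100$, inequality (2) shows that a good outlier has degree at most $\mu+g+\lambda/100\le1.02\nu$. It is therefore light. So all heavy picks are inliers, and $S$ is safe while heavy points are being scanned. Every heavy point passed is covered or missed.

Suppose that $\mu<\lambda$. A light inlier then lies in a cluster of size at most $1.05\lambda$, so there are at most $1.05k\lambda\le t/(2a)$ light inliers. By (4), the scan stops before it reaches a light point, and we are done.

From now on $\mu\ge\lambda$, so $1.02\mu\le D\le1.05\mu$ and $g\le0.01\mu$. Call a good outlier $x$ *rich* if $|A(x)|\ge\mu$. We use three facts.

*(a) If $x$ is a light inlier in cluster $C$, then $C\subseteq A(x)$ and $|N(x)\setminus C|\le0.05\mu$.* Indeed, $|C|\ge\mu$ and $|N(x)|\le1.05\mu$. Every $u\in C$ has $C\subseteq N(u)\cap N(x)$, so (5) applies.

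*(b) Every inlier passed is covered or missed.* It suffices to show that a light inlier $x$ is not blocked by a nonadjacent light pick $y$. If $y$ is an inlier, the two lie in disjoint clusters, and (a) gives $|N(x)\cap N(y)|\le0.1\mu$. If $y$ is a good outlier, then $|N(x)\cap N(y)|\le0.05\mu+0.01\mu$. Both bounds are below $D/2$.

*(c) The sets $A(x)$ of rich picks $x$ are pairwise disjoint subsets of $Z$.* Let $x$ be rich and $u\in A(x)$. By (5), and since $x$ is good, $u$ is adjacent to at least $0.84\mu$ outliers in $N(x)$. By (1), $u$ is not an inlier. If also $u\in A(y)$ for another rich point $y$, then (2) gives
$$|N(x)\cap N(y)|\ge2(0.84\mu)-1.01\mu>D/2.$$
So $x$ and $y$ block each other and cannot both be picked.

We prove by induction over the light picks that $S$ stays safe and that every outlier in $S$ is rich. Suppose that the light point $x$ is about to be picked, and put $\theta=|A(x)|$. Let $r=|S\cap Z|$. Call a cluster *small* if it has at most $\theta$ points and contains no point of $S$.

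We claim that there are at least $r+1$ small clusters. Clusters that meet $S$ are covered. By (a), every point of a cluster larger than $\theta$ precedes $x$, and by (b) it is covered or missed. Each of the $r$ outliers $y\in S$ precedes $x$, so $|A(y)|\ge\theta$. By (c), these picks cover at least $r\theta$ outliers. If there were at most $r$ small clusters, (4) would give
$$|N(S)|\ge\big(t-r\theta-t/(2a)\big)+r\theta>t-t/a,$$
and the scan would already have stopped. This proves the claim. In particular $\theta\ge\mu$, so $x$ is rich if it is an outlier.

Let $S'=S\cup\{x\}$ and $r'=|S'\cap Z|$. Picking $x$ either increases $r$ by one or meets at most one small cluster. Hence at least $r'$ small clusters contain no point of $S'$. Delete $r'$ of them, together with the clusters that meet $S'$. This deletes exactly $|S'|$ clusters. Those that meet $S'$ are covered. The others contain at most $r'\theta$ points, while $S'$ covers at least $r'\theta$ outliers by (c). Thus $S'$ is safe, which completes the induction.

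Finally, safety keeps $|S|\le k$. If the scan passed all of $V$, then (b) and (4) would give $|N(S)|\ge t-t/(2a)$. So the stopping condition is reached. ∎

**Implementation:** Sorting and prefix sums take $O(1/\delta)$ rounds w.h.p. with $s\ge n^\delta$ [11]. Broadcasting an $O(s)$-word message also takes $O(1/\delta)$ rounds. A holder splits the message among $\lceil n^\delta\rceil$ machines, which exchange their pieces, and this is repeated. The reverse process computes coordinatewise sums, minima or maxima of $O(s)$-word vectors.

Case 1 of a phase is immediate. In case 2 we have $|V|\le2t$, so $|X|=O(ak\log n)=O(s)$ w.h.p. One machine scans $X$, ignoring the stopping condition, until it has $h$ picks or has exhausted $X$. The picks are broadcast and the coverage of each prefix is counted. We keep the shortest prefix that satisfies the stopping condition.

In case 3 we have $s<|V|<257akz\le kzn^\delta$, so the hypothesis of Theorem 1 forces $s\ge k^7n^\delta$. This case needs some statistics of neighborhoods, which we obtain in one of two ways.

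- If $t<z$, then $|V|<2z$. Split $V$ into blocks of $O(s/\log n)$ points and assign a machine to each pair of blocks. This uses total memory $O(s+z^2\log^2n/s)$ and lets each point carry $O(\log n)$ words. Aggregating over blocks gives all degrees and, after sorting, $Q$ and all values $|N(v)\setminus Q|$. It also gives the test points and then the values $|A(x)|$.
- If $t\ge z$, then $|V|\le2t\le K$. So $Q=V$, and Finish needs no degrees. Prune needs degrees, test points and $|A(x)|$ only for its $O(ak\log n)$ sampled points. These are obtained by broadcast and aggregation.

In both cases the $i$th test point of $x$ can be chosen as the neighbor of least $i$th random priority, which is a minimum computation.

The sample in Finish has size
$$O(pK+\log n)=O\big(k(t/\gamma)^3\log n\big)=O(a^6k^7\log n)=O(s)$$
w.h.p., so it can be broadcast. The machine holding $v$ computes $S_{v,j}$ and its estimate locally, and retains only its best set for each $j$. The $h$ final candidates occupy $O(k^2)$ words, and they are broadcast for counting.

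For Prune in case 3, we send to one machine only the first $\lceil c^2ak^2\ln n\rceil$ points of $X$ in the scan order. To see that these suffice, note that a point $y$ is adjacent to at most $2t$ points. If $y$ is light, then
$$\sum_{x\in V}|N(x)\cap N(y)|=\sum_{u\in N(y)}|N(u)|\le2tD,$$
so $y$ blocks at most $4t$ points. W.h.p., for every $y$, at most $c^2ak\ln n$ of these at most $6t$ points are sampled. When the conclusion of Lemma 5 holds, every sampled point scanned is adjacent to or blocked by one of at most $k$ picks, so the truncation has no effect. The counts $|N(x)\cap N(y)|$ for the retained points occupy $O(a^2k^4\log^2n)=O(s)$ words and are computed by aggregation. The scan then proceeds as in case 2.

Each phase therefore takes $O(1/\delta)$ rounds. We can now combine the phases.

**Lemma 6.** *There is a procedure Test$(\tau)$ that either fails or returns a solution of radius at most $\tau$, and that succeeds w.h.p. if $\tau\ge\tau^*$. It uses $O(\delta^{-2})$ rounds, $O(s)$ memory per machine, and $(n+z^2/s)(\log n)^{O(1/\delta)}$ total memory. It uses $\tau$ only in comparisons $d(u,v)\le\tau$ for points $u,v$ on the same machine.*

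*Proof.* Consider a phase with a witness. We claim that with probability at least $1/(3L)$ it either finds a solution or leaves a witness with $t$ reduced by a factor of at least $a$.

In case 1 this follows from Lemma 3, and in case 2 from Lemma 5(i). In case 3 with $g>\gamma$, it follows from Lemma 4. In case 3 with $g\le\gamma$, we have $\lambda\le\nu\le t=4ak\lambda$. So one of the $L$ choices of $D$ lies in $[1.02\nu,1.02^2\nu]$, and Lemma 5(ii) applies. The implementation fails with negligible probability.

Initially $t\le n$, so $\lfloor7/\delta\rfloor+1$ such phases produce a solution. Since $L=O(\log n)$, a run with $\tau\ge\tau^*$ succeeds with probability $(\log n)^{-O(1/\delta)}$. Test performs $(\log n)^{O(1/\delta)}$ independent runs in parallel. A run returns only after an exact count, so any returned solution is valid. ∎

## 3. K-CENTER WITHOUT KNOWING THE RADIUS

Geometric guessing of $\tau^*$ would lose a factor $1+\epsilon$, and examining all $n^2$ distances could exceed the total memory. We search only among the distances that one execution of Test could inspect.

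**Algorithm:** Maintain an interval $(\alpha,\beta)$, initially $(-1,\infty)$. Whenever $\beta$ is finite, we store a solution of radius at most $\beta$. We simulate one *master* execution of Test with its threshold left unspecified.

Before each round of the master execution, call a pair of points on the same machine *open* if its distance lies strictly between $\alpha$ and $\beta$. A pair is counted once for each machine holding it, and a machine can enumerate its open pairs without storing them. While the number $P$ of open pairs is positive, perform the following step.

1. Sample each open pair independently with probability $\min\{1,cn^{\delta/2}\ln n/P\}$.
2. Run Test in parallel, with fresh randomness, on every sampled distance.
3. Lower $\beta$ to the smallest successful value, if there is one, and store its solution. Then raise $\alpha$ to the largest sampled value below $\beta$, if there is one.

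Once no pair is open, simulate the round, answering that $d(u,v)\le\tau$ exactly when $d(u,v)\le\alpha$.

At the end we have at most two solutions: the stored one and the output of the master execution. Compute the radius of each by sorting the distances to its centers, and return the better one.

**Analysis:** W.h.p. a step samples $O(n^{\delta/2}\log n)$ pairs, including one among every $\lceil P/n^{\delta/2}\rceil$ consecutive open pairs in order of distance. No sampled pair remains open, so $P$ falls by a factor of at least $n^{\delta/2}$. Since $P=O(n^4)$, there are $O(1/\delta)$ steps per master round.

By Lemma 6, the number of rounds is $O(\delta^{-2}\cdot\delta^{-1}\cdot\delta^{-2})=O(\delta^{-5})$. The total memory is
$$n^{\delta/2}(\log n)^{O(1/\delta)}(n+z^2/s)=O\big(n^\delta(n+z^2/s)\big).$$

W.h.p. no auxiliary call with threshold at least $\tau^*$ fails. Also w.h.p., Test$(\tau^*)$ succeeds when given the random bits of the master execution. Assume both events. Since $\alpha$ is raised only to values at which Test failed, $\alpha<\tau^*$ throughout.

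If $\beta\le\tau^*$ at the end, the stored solution has radius at most $\tau^*$. Otherwise $\alpha<\tau^*<\beta$ held throughout. Every comparison of the master execution was then answered as it would be for $\tau=\tau^*$, so that execution returns a solution of radius at most $\tau^*$. As $\tau^*\le2\,\mathrm{OPT}$, this proves Theorem 1. ∎

## 4. A LOWER BOUND ON TOTAL MEMORY

We prove Theorem 2 by hiding one close pair among the outliers. Let $M$ be the total memory and $\rho\ge1$ the approximation factor. Storing the input requires $M\ge n$. If $z<12k$, then $z^2/s\le12n$ and there is nothing more to prove. Assume $z\ge12k$.

**Construction:** Set aside a set $H$ of $z+2$ points. Divide the rest into $k-1$ groups of at least two points each, which is possible since $z\le n-2k$. In the metric $d_0$, distinct points of the same group are at distance $1/(2\rho)$, and all other distinct points are at distance 1.

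For a pair $e\subseteq H$, obtain $d_e$ from $d_0$ by reducing the distance of $e$ to $1/(2\rho)$. All these distance functions are ultrametrics. The input is $d_e$ for a uniformly random $e$, with a fixed initial placement of the points.

**Analysis:** One center in each group and one in $e$ cover $n-z$ points with radius $1/(2\rho)$. A $\rho$-approximate solution therefore has radius below 1. At such a radius, $k$ centers that avoid $e$ cover at most $n-z-1$ points. So a correct output must meet $e$.

Fix the random bits and run the algorithm on $d_0$. In each round at most $Ms/2$ pairs of points share a machine, so at most $RMs/2$ pairs are ever queried. If $e$ is not among them, the execution on $d_e$ is identical and outputs the same set of at most $k$ centers. A uniform $e$ meets this fixed set with probability at most $2k/(z+2)\le1/6$. Averaging over the random bits,
$$\frac23\le\frac{RMs}{(z+2)(z+1)}+\frac16.$$
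Hence $M\ge z^2/(2Rs)$, which proves Theorem 2. ∎

## 5. REFERENCES

[1] S. Aghamolaei and M. Ghodsi. A 2-approximation algorithm for data-distributed metric k-center. arXiv:2309.04327, 2023.

[2] S. Assadi, Y. Chen, and S. Khanna. Sublinear algorithms for (Δ+1) vertex coloring. In *SODA*, 2019.

[3] M. de Berg, L. Biabani, and M. Monemizadeh. k-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

[4] M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *PVLDB*, 12(7), 2019.

[5] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform k-center problem. In *ICALP*, 2016.

[6] D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. In *ICALP*, 2018.

[7] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

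[8] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, 2003.

[9] A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. In *KDD*, 2011.

[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[11] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*, 2011.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[13] S. Guha, Y. Li, and Q. Zhang. Distributed partial clustering. In *SPAA*, 2017.

[14] X. Guo and S. Li. Distributed k-clustering for data with heavy noise. In *NeurIPS*, 2018.

[15] A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *SPAA*, 2023.

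[16] D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. A lottery model for center-type problems with outliers. arXiv:1710.00287, 2017.

[17] D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10(2), 1985.

[18] S. Im and B. Moseley. Brief announcement: Fast and better distributed MapReduce algorithms for k-center clustering. In *SPAA*, 2015.

[19] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 42(2), 1995.

[20] H. J. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. In *SODA*, 2010.

[21] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[22] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed k-center clustering with outliers on massive data. In *NIPS*, 2015.

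[23] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *JACM*, 30(4), 1983.
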